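\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bF}{\overline{F}}
\newcommand{\bG}{\overline{G}}
\newcommand{\bH}{\overline{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\lec}{\leq_{\rm c}}
\newcommand{\led}{\leq_{\rm dmrl}}

\title{An exact tail threshold for non-comparability of scale-model parallel systems in the convex transform order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several non-comparability results are known for parallel systems with exponential, Weibull or Gamma components. We find the exact condition on the decay of the tail that forces this behaviour. Consider two parallel systems with non-proportional rate vectors, whose components are independent rescaled copies of a continuous baseline distribution with support $[0,\infty)$. For each such pair of vectors, we characterize the upper bounds on the baseline tail that guarantee non-comparability in the convex transform order. The threshold is exponential if the smallest rates have different multiplicities. Otherwise it is of lognormal type, with explicit first and second order terms. For baselines with finite moments of all orders, the same threshold applies to the weaker DMRL order. We also identify the distributions for which tail equivalence prevents comparability, and give applications to dependent, coherent and lognormal systems.
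\end{abstract}

\noindent\textbf{Keywords:} convex transform order; DMRL order; scale model; long-tailed distributions.

\noindent\textbf{AMS Subject Classification:} 60E15, 60E05, 62N05.

\section{Introduction}

The convex transform order of van Zwet~\cite{VZ64} expresses that one lifetime ages faster than another, whatever the units of time. Only a few distributions have explicit quantile functions, so the order is hard to verify. It is therefore useful to know which features of two lifetimes rule it out. We refer to Shaked and Shanthikumar~\cite{SS07} for the general theory, and to Kochar and Wiens~\cite{KW87} for the weaker decreasing mean residual life (DMRL) order.

Kochar and Xu~\cite{KX09} proved that, among parallel systems with a given number of independent exponential components, the homogeneous one is the smallest in the convex transform order. They conjectured that two heterogeneous systems are also ordered when their rates are related by majorization. Further positive results, mostly for the star order, are due to Kochar and Xu~\cite{KX11}, Yu~\cite{Yu16} and Zhang~\cite{Zh21}. The conjecture itself was disproved for two components by Arab, Hadjikyriakou and Oliveira~\cite{AHO19a}. In~\cite{AHO19b}, the work closest to ours, the same authors derived criteria for non-comparability from the existence of a linear asymptote for the quantile transform. They concluded that exponential parallel systems of any sizes, each with a unique smallest rate, are not comparable unless they differ only by scale. They also treated Weibull and Gamma components, and some models in which the smallest rates are repeated equally often. Their tail criterion assumes a property called exponential rapid variation, which excludes all long-tailed distributions.

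We determine how light the tail has to be for such conclusions. Let the components be independent, with distribution functions $H(\lambda_ix)$ in one system and $H(\theta_jx)$ in the other, where $H$ is continuous with support $[0,\infty)$. Normalize both smallest rates to 1, assume that the resulting vectors differ, and let $\rho\geq1$ be the first rate whose multiplicities in them disagree. We prove that the systems are not comparable if $\rho=1$ and
\[
\limsup_{x\to\infty}\frac{-\log(1-H(x))}{x}=+\infty,
\]
or if $\rho>1$ and
\[
\limsup_{x\to\infty}\left(\frac{-\log(1-H(x))}{\log x}-\frac{\log x-2\log\log x}{2\log\rho}\right)=+\infty.
\]
Neither a density nor any regularity of the tail is needed. If $H$ has finite moments of all orders, the systems are not comparable even in the DMRL order. This strengthens the conclusion of~\cite{AHO19b} already for exponential components.

Both conditions are optimal for every pair of rate vectors. Any upper bound on the tail that does not meet the relevant condition is satisfied by a smooth baseline for which the two systems are strictly ordered (Theorem~\ref{thm:main}). This is a characterization of tail bounds: it does not decide comparability for each individual baseline that fails the condition. The transition is nevertheless visible in a classical family. For lognormal components with shape parameter $\sigma$ and two distinct rates, it occurs when the ratio of the rates is $e^{\sigma^2}$.

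Section~2 collects the definitions. Section~3 contains criteria for general distributions, which are applied to parallel systems in Section~4. In Section~5 we construct comparable systems at the threshold and complete the characterization. Section~6 is devoted to specific models.

\section{Preliminaries}

Let $\cF$ be the family of continuous distribution functions that vanish at 0 and are strictly increasing on $[0,\infty)$. Throughout, $X$ and $Y$ have distribution functions $F,G\in\cF$, and we write $\bF=1-F$ and $h=G^{-1}\circ F$. Thus $h$ is an increasing homeomorphism of $[0,\infty)$ and $\bG(h(x))=\bF(x)$. Monotonicity is understood in the weak sense, and ``eventually'' means for all sufficiently large $x$.

\begin{definition}
\begin{enumerate}
\item $X$ is smaller than $Y$ in the convex transform order, $X\lec Y$, if $h$ is convex.
\item When the means are finite, $X$ is smaller than $Y$ in the DMRL order, $X\led Y$, if
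\begin{equation}\label{eq:R}
R(x)=\frac{\int_{h(x)}^\infty\bG(y)\,dy}{\int_x^\infty\bF(y)\,dy}
\end{equation}
is increasing on $[0,\infty)$.
\end{enumerate}
Two variables, or their distributions, are comparable in an order if one is smaller than the other.
\end{definition}

Neither order is affected by rescaling one of the variables. For finite means, $X\lec Y$ implies $X\led Y$ (see~\cite{KW87} or Section~4.B of~\cite{SS07}). Hence non-comparability in the DMRL order is the stronger conclusion.

The rates of decay we need are described by the functions
\[
\Psi_\rho(x)=\frac{\log x\,(\log x-2\log\log x)}{2\log\rho},\qquad\rho>1.
\]

\begin{definition}\label{def:light}
A real function $\Lambda$, defined for large $x$, is \emph{$1$-supercritical} if $\limsup_{x\to\infty}\Lambda(x)/x=+\infty$. For $\rho>1$, it is \emph{$\rho$-supercritical} if
\[
\limsup_{x\to\infty}\frac{\Lambda(x)-\Psi_\rho(x)}{\log x}=+\infty.
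\]
For $\rho\geq1$, we call $G\in\cF$ \emph{$\rho$-light} if $-\log\bG$ is $\rho$-supercritical.
\end{definition}

\begin{remark}\label{rem:inv}
If $\bF/\bG$ is bounded away from 0 and $\infty$, then $F$ is $\rho$-light if and only if $G$ is. The same applies to having finite moments of all orders. We will also use that, for fixed $c>0$ and $\rho>1$,
\begin{equation}\label{eq:scale}
\Psi_\rho(cx)=\Psi_\rho(x)+\frac{\log c}{\log\rho}\log x+O(\log\log x).
\end{equation}
\end{remark}

Finally, $G$ is \emph{long-tailed} if $\bG(x+d)\sim\bG(x)$ as $x\to\infty$ for some, equivalently for every, $d>0$ (see Foss et al.~\cite{FKZ13}).

\section{Tail criteria for non-comparability}

Theorem~15 in Arab et al.~\cite{AHO19b} rests on the observation that a nonlinear convex function vanishing at 0 has no asymptote through the origin. The first part of the next lemma is a form of that observation which does not presuppose an asymptote. The second part extends it to the DMRL order.

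\begin{lemma}\label{lem:dich}
Let $F,G\in\cF$ be distinct.
\begin{enumerate}
\item If $X\lec Y$, then at least one of the following holds:
\begin{align}
&\text{for some $d>0$, eventually }\ \bG(x-d)\leq\bF(x);\label{eq:shift}\\
&\text{for some $c>1$, eventually }\ \bF(x)\leq\bG(cx).\label{eq:dil}
\end{align}
\item If $X\led Y$, all moments of $X$ are finite and $\bG=O(\bF)$, then \eqref{eq:shift} holds.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $x-h(x)$ vanishes at 0 and is not identically zero. If it is increasing, then eventually $h(x)\leq x-d$ for some $d>0$, and \eqref{eq:shift} follows.

(1) If $h(x_1)>x_1$ for some $x_1$, convexity gives $h(x)\geq cx$ for $x\geq x_1$, where $c=h(x_1)/x_1>1$. This implies \eqref{eq:dil}. Otherwise $x-h(x)$ is concave and nonnegative on $[0,\infty)$, hence increasing.

(2) Let $V$ and $U$ be the numerator and the denominator in \eqref{eq:R}. All functions below are continuous and locally of bounded variation, so the product rule applies to their Stieltjes differentials. We have $dU=-\bF\,dx$ and $dV=-\bF\,dh$. From $V=RU$ and $dR\geq0$ we get
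\[
dh=R\,dx-\frac{U}{\bF}\,dR\leq R\,dx.
\]
So $x-h(x)$ is increasing provided that $R\leq1$ everywhere.

Suppose instead that $R$ exceeds 1 at some point. Define
\[
\alpha(x)=E[X\mid X>x]=x+\frac{U(x)}{\bF(x)},\qquad
\beta(x)=E[Y\mid Y>h(x)]=h(x)+\frac{V(x)}{\bF(x)}.
\]
Then $d\alpha=U\,d(1/\bF)\geq0$ and $d\beta=V\,d(1/\bF)=R\,d\alpha$. Since $R$ is increasing and $\alpha(x)\to\infty$, there is $c>1$ such that eventually $\beta\geq c\alpha$.

Put $A(u)=\int_0^1\bF^{-1}(ut)\,dt$, and choose $K>1$ such that eventually $\bG\leq K\bF$. Then $\bG^{-1}(u)\leq\bF^{-1}(u/K)$ for small $u$. Taking $u=\bF(x)$, we find $u_0>0$ such that
\[
cA(u)=c\alpha(x)\leq\beta(x)=\int_0^1\bG^{-1}(ut)\,dt\leq A(u/K),\qquad 0<u\leq u_0.
\]
Hence $A(u_0K^{-n})\geq c^nA(u_0)$ for all $n$. On the other hand, Jensen's inequality gives $A(u)^q\leq E[X^q]/u$ for $q\geq1$. Therefore $c^{nq}=O(K^n)$ as $n\to\infty$, which is false when $c^q>K$.
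\end{proof}

As a first consequence, we can say exactly when equivalence of the tails prevents comparability.

\begin{theorem}\label{thm:long}
Let $G\in\cF$. There exists $F\in\cF$, different from $G$, with $\bF\sim\bG$ and comparable with $G$ in the convex transform order, if and only if $G$ is long-tailed.
\end{theorem}

\begin{proof}
Suppose that such an $F$ exists. As $F$ is long-tailed if and only if $G$ is, we may assume $X\lec Y$. Under \eqref{eq:shift}, eventually $\bG(x)\leq\bG(x-d)\leq\bF(x)$. Under \eqref{eq:dil}, eventually $\bF(x)\leq\bG(x+1)\leq\bG(x)$. In both cases $G$ is long-tailed.

Conversely, take $F(x)=G(x-1+e^{-x})$ for $x\geq0$. Then $h$ is strictly convex and $\bG(x)\leq\bF(x)\leq\bG(x-1)$, so $\bF\sim\bG$ when $G$ is long-tailed.
\end{proof}

An exponentially rapidly varying distribution is not long-tailed: take $\phi(x)=x+1$ in Definition~29 of~\cite{AHO19b}. Thus, after a change of scale, Theorem~\ref{thm:long} extends the non-comparability criterion of Section~5 of~\cite{AHO19b} to the largest possible subclass of $\cF$. To reach long-tailed distributions we must use the size of $\bF-\bG$. The next lemma makes this possible.

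\begin{lemma}\label{lem:growth}
Let $G\in\cF$, $K>0$ and $\rho\geq1$. Under either of the following assumptions, $G$ is not $\rho$-light.
\begin{enumerate}
\item For some $c>1$, eventually $\bG(x)\leq K\bG(cx)$.
\item For some $d>0$, eventually $\bG(x-d)-\bG(x)\leq K\bG(\rho x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Iterating (1) and using monotonicity gives $-\log\bG(x)=O(\log x)$, which suffices. If $\rho=1$, then (2) reads $\bG(x-d)\leq(K+1)\bG(x)$, and iteration gives $-\log\bG(x)=O(x)$.

Assume now (2) with $a=\log\rho>0$, and put $\phi(s)=-\log\bG(e^s)$. For large $s$, let
\[
x=e^s,\qquad x'=e^{s+2a/s},\qquad n=\lceil(x'-x)/d\rceil=O(e^s/s).
\]
Adding the inequalities (2) at the points $x+d,\ldots,x+nd$ yields $\bG(x)-\bG(x')\leq Kn\bG(\rho x)$. So there are $C\geq1$ and $s_0\geq2$ such that
\[
\bG(x)\leq\bG(x')+C\,\frac{e^s}{s}\,\bG(\rho x),\qquad s\geq s_0.
\]
One of the two terms on the right is at least $\bG(x)/2$. Hence
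\[
\phi(s+2a/s)-\phi(s)\leq\log2\qquad\text{or}\qquad\phi(s+a)-\phi(s)\leq s-\log s+\log(2C).
\]
The function $g(s)=(s-\log s+\log(2C))/a$ is increasing on $[s_0,\infty)$ and satisfies $(2a/s)g(s)\geq1>\log2$. Consequently, for each $s\geq s_0$ we can choose $s^+\in\{s+2a/s,\,s+a\}$ with
\[
\phi(s^+)-\phi(s)\leq(s^+-s)g(s)\leq\int_s^{s^+}g(u)\,du.
\]
The sequence defined by $s_{i+1}=s_i^+$ has steps of length at most $a$. It tends to infinity, since the steps are bounded away from 0 on bounded sets. Thus every interval $[s,s+a]$ with $s\geq s_0$ contains some $s_i$. As $\phi$ is increasing,
\[
\phi(s)\leq\phi(s_0)+\int_{s_0}^{s+a}g(u)\,du=\frac{s^2-2s\log s}{2a}+O(s).
\]
This says that $-\log\bG(x)\leq\Psi_\rho(x)+O(\log x)$.
\end{proof}

\begin{remark}
Assumption (2) is a one-sided discrete analogue of the equation $y'(x)=-Ky(\rho x)$. Expressions like $\Psi_\rho$ are classical in the asymptotic theory of equations with a rescaled argument; see Mahler~\cite{Ma40} and Kato and McLeod~\cite{KM71}. We use no result from that theory.
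\end{remark}

We can now state the general criterion.

\begin{theorem}\label{thm:crit}
Let $F,G\in\cF$ be distinct and let $\rho\geq1$. Assume that $G$ is $\rho$-light and that, for some $K>0$, eventually
\begin{equation}\label{eq:close}
|\bF(x)-\bG(x)|\leq K\min\{\bF(\rho x),\bG(\rho x)\}.
\end{equation}
Then $X$ and $Y$ are not comparable in the convex transform order. If, in addition, all moments of $Y$ are finite, they are not comparable in the DMRL order.
\end{theorem}

\begin{proof}
By \eqref{eq:close}, eventually $\bF\leq(K+1)\bG$ and $\bG\leq(K+1)\bF$. By Remark~\ref{rem:inv}, the assumptions are therefore symmetric in $F$ and $G$. In view of Lemma~\ref{lem:dich}, it is enough to exclude \eqref{eq:shift} and \eqref{eq:dil}. The former gives, eventually,
\[
\bG(x-d)-\bG(x)\leq\bF(x)-\bG(x)\leq K\bG(\rho x),
\]
and the latter gives $\bG(x)\leq(K+1)\bG(cx)$. Each contradicts Lemma~\ref{lem:growth}.
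\end{proof}

For $\rho=1$, condition \eqref{eq:close} only asks that $\bF/\bG$ be bounded away from 0 and $\infty$.

\section{Non-comparability of parallel systems}

Since both orders are scale invariant, we work with \emph{normalized} rate vectors
\[
\lambda=(\lambda_1,\ldots,\lambda_k),\quad 1=\lambda_1\leq\cdots\leq\lambda_k,\qquad
\theta=(\theta_1,\ldots,\theta_m),\quad 1=\theta_1\leq\cdots\leq\theta_m.
\]
Given a baseline $H\in\cF$, let $X_{k:k}$ and $Y_{m:m}$ be the lifetimes of the corresponding parallel systems with independent components. Their distribution functions are
\begin{equation}\label{eq:FG}
F(x)=\prod_{i=1}^kH(\lambda_ix),\qquad G(x)=\prod_{j=1}^mH(\theta_jx).
\end{equation}

\begin{definition}
For distinct normalized vectors, $\rho(\lambda,\theta)$ is the smallest number that does not occur equally often in $\lambda$ and in $\theta$.
\end{definition}

Thus $\rho(\lambda,\theta)>1$ precisely when the smallest rate has the same multiplicity in both systems. Theorem~22 in Arab et al.~\cite{AHO19b} gives non-comparability in the convex transform order when $H(x)=1-e^{-x}$ and both multiplicities are 1. It is a special case of the following result.

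\begin{theorem}\label{thm:par}
Let $\lambda\neq\theta$ be normalized rate vectors and $\rho=\rho(\lambda,\theta)$. If $H\in\cF$ is $\rho$-light, then $X_{k:k}$ and $Y_{m:m}$ are not comparable in the convex transform order. If, in addition, all moments of $H$ are finite, they are not comparable in the DMRL order.
\end{theorem}

\begin{proof}
We verify the assumptions of Theorem~\ref{thm:crit}. Since $\bH\leq\bF\leq k\bH$ and $\bH\leq\bG\leq m\bH$, the assumptions on $H$ carry over to $G$.

The factors in \eqref{eq:FG} with rates below $\rho$ are the same in both products. In either product, the remaining factors multiply to a number between $1-(k+m)\bH(\rho x)$ and 1. Hence $|F(x)-G(x)|\leq(k+m)\bH(\rho x)$, which implies \eqref{eq:close}.

It remains to show that $F\neq G$. Let $T=-\log H$, a positive decreasing function, and let $\nu_\tau$ be the multiplicity of $\tau$ in $\lambda$ minus its multiplicity in $\theta$. If $F=G$, then $\sum_{\tau\geq\rho}\nu_\tau T(\tau x)=0$ for all $x>0$. As $\nu_\rho\neq0$, there must be a smallest $\tau_1>\rho$ with $\nu_{\tau_1}\neq0$, and then $T(\rho x)\leq(k+m)T(\tau_1x)$. Since $T\sim\bH$ at infinity, this contradicts part (1) of Lemma~\ref{lem:growth}.
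\end{proof}

\begin{remark}
The conclusion does not extend to the star order, the other usual weakening of $\lec$. Two-component exponential parallel systems are comparable in that order~\cite{KX11,AHO19a}.
\end{remark}

\section{Critical tails and comparability}

To show that Theorem~\ref{thm:par} is optimal, we must produce a baseline for which $h$ is convex on the whole half-line, and not only near infinity. We join the two distributions by a path and follow the quantiles along it. This is the device used by Saunders and Moran~\cite{SM78} for ratios of quantiles, here applied to convexity.

\begin{lemma}\label{lem:flow}
Let $F_t\in\cF$, $t_0\leq t\leq t_1$, be jointly smooth in $t$ and $x>0$, with $\partial_xF_t>0$. Assume that, for each $t\in(t_0,t_1)$,
\[
\frac{\partial_tF_t(x)}{\partial_xF_t(x)}=x\,e^{-Q_t(\log x)},\qquad\text{where}\quad Q_t''+Q_t'(1-Q_t')>0\ \text{ on }\mathbb{R}.
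\]
Then $F_{t_1}^{-1}\circ F_{t_0}$ is strictly convex.
\end{lemma}

\begin{proof}
Put $v_t=\partial_tF_t/\partial_xF_t$. Differentiation gives
\[
x^2v_t''(x)=-v_t(x)\,\bigl[Q_t''+Q_t'(1-Q_t')\bigr](\log x)<0.
\]
By the implicit function theorem, $y(t,x)=F_t^{-1}(F_{t_0}(x))$ is smooth, with $\partial_xy>0$ and $\partial_ty=-v_t(y)$. Hence $\partial_t\log\partial_xy=-v_t'(y)$. As $y(t_0,x)=x$,
\[
\log\partial_xy(t_1,x)=-\int_{t_0}^{t_1}v_t'(y(t,x))\,dt,
\]
which is strictly increasing in $x$.
\end{proof}

\begin{proposition}\label{prop:constr}
Let $\lambda\neq\theta$ be normalized rate vectors, labelled so that $\rho=\rho(\lambda,\theta)$ occurs more often in $\lambda$. There exists $H\in\cF$, with a smooth positive density on $(0,\infty)$, for which the distribution functions \eqref{eq:FG} make $G^{-1}\circ F$ strictly convex, and
\[
-\log\bH(x)=\begin{cases}x+O(\log x),&\text{if }\rho=1,\\ \Psi_\rho(x)+O(\log x),&\text{if }\rho>1,\end{cases}\qquad\text{as }x\to\infty.
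\]
\end{proposition}

\begin{proof}
The baseline depends on a large parameter $M\geq1$. It has the form
\[
H(e^s)=\exp\bigl(-e^{-P(s)}\bigr),\qquad s\in\mathbb{R},
\]
where $P$ is smooth and $p=P'\geq M$. Any such $H$ belongs to $\cF$, has a smooth positive density, and satisfies $-\log\bH(e^s)=P(s)+o(1)$ as $s\to\infty$. In Steps 1--3, all constants, including those implied by $O(\cdot)$, depend only on $\lambda$ and $\theta$. In particular, the estimates are uniform in $s\in\mathbb{R}$, $t\in[0,1]$ and $M$.

\medskip
\emph{Step 1: reduction to two estimates.}
Let $\mathcal{B}$ be the finite set of logarithms of the entries of $\lambda$ and $\theta$. For $b\in\mathcal{B}$, let $k_b$ and $m_b$ be the multiplicities of $e^b$ in $\lambda$ and $\theta$. With $a=\log\rho$, we have $k_b=m_b$ for $b<a$, and $k_a>m_a$.

Put $F_t=F^{1-t}G^t$ and $n_b=(1-t)k_b+tm_b$, so that $n_0\geq1$ and $\log F_t(e^s)=-\sum_bn_be^{-P(s+b)}$. At $x=e^s$,
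\begin{align*}
\partial_t\log F_t(x)&=(k_a-m_a)\,e^{-P(s+a)}\,(1+\varepsilon_1(s)),\\
x\,\partial_x\log F_t(x)&=n_0\,p(s)\,e^{-P(s)}\,(1+\varepsilon_2(s)),
\end{align*}
where
\[
\varepsilon_1(s)=\sum_{b>a}\frac{k_b-m_b}{k_a-m_a}\,e^{P(s+a)-P(s+b)},\qquad
\varepsilon_2(s)=\sum_{b>0}\frac{n_b}{n_0}\,\frac{p(s+b)}{p(s)}\,e^{P(s)-P(s+b)}.
\]
If $\varepsilon_1>-1$, the function $Q_t$ of Lemma~\ref{lem:flow} is defined and equals, up to a term independent of $s$,
\[
S+\log(1+\varepsilon_2)-\log(1+\varepsilon_1),\qquad\text{where}\quad S(s)=P(s+a)-P(s)+\log p(s).
\]
We will choose $P$ and a function $w:\mathbb{R}\to(0,1)$ such that, with $\mu=w(1-w)$,
\begin{gather}
S'=w+O(\mu/M),\qquad S''\geq-C\mu/M,\label{eq:E1}\\
\varepsilon_i=O(1/M),\qquad|\varepsilon_i'|+|\varepsilon_i''|=O(\mu/M),\qquad i=1,2.\label{eq:E2}
\end{gather}
For large $M$, these estimates give $|\varepsilon_i|\leq1/2$, $Q_t'=w+O(\mu/M)$ and $Q_t''\geq-C_1\mu/M$. Consequently
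\[
Q_t''+Q_t'(1-Q_t')\geq\mu\,(1-C_2/M)>0,
\]
and Lemma~\ref{lem:flow} shows that $G^{-1}\circ F$ is strictly convex.

\medskip
\emph{Step 2: the case $\rho=1$.}
Take $P(s)=Ms+e^s$ and write $x=e^s$. Here $a=0$ and $S=\log(M+x)$. With $w=x/(M+x)$ we have $S'=w$ and $S''=w'=\mu>0$, so \eqref{eq:E1} holds.

Each term of $\varepsilon_1$ or $\varepsilon_2$ is a bounded coefficient times
\[
\tau^{-M}e^{-(\tau-1)x}\qquad\text{or}\qquad\tau^{-M}e^{-(\tau-1)x}\bigl(1+(\tau-1)w\bigr),
\]
where $\tau=e^b>1$. These functions are $O(\tau^{-M})=O(1/M)$. Since $d/ds=x\,d/dx$ and $|w'|,|w''|\leq\mu\leq x$, their first two derivatives in $s$ are $O(\tau^{-M}x(1+x)e^{-(\tau-1)x})$. Moreover $x=\mu(M+x)^2/M\leq M(1+x)^2\mu$. These derivatives are therefore
\[
O\bigl(M\tau^{-M}(1+x)^3e^{-(\tau-1)x}\mu\bigr)=O(\mu/M).
\]
This proves \eqref{eq:E2}. The tail is as required, because $P(\log x)=x+M\log x$.

\medskip
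\emph{Step 3: the case $\rho>1$.}
Now $a>0$. For $z\geq M$ define
\[
\chi(z)=\frac{1-M^2/z^2}{a+1/z}.
\]
Then $\chi(M)=0$, $0\leq\chi\leq1/a$, and
\[
0<\chi'(z)=\frac{2M^2}{z^3(a+1/z)}+\frac{1-M^2/z^2}{z^2(a+1/z)^2}=O(M/z^2).
\]
Hence the solution of $p'=\chi(p)$, $p(0)=2M$, exists on $\mathbb{R}$ and is smooth, increasing and larger than $M$. Put $P(s)=\int_0^sp(u)\,du$ and $w=1-M^2/p^2$. Then
\begin{equation}\label{eq:ode}
ap'+\frac{p'}{p}=w,\qquad\mu=\frac{M^2w}{p^2}.
\end{equation}
It follows that
\begin{equation}\label{eq:der}
p'=O(w),\qquad p''=\chi'(p)p'=O(\mu/M),\qquad(\log p)''=\frac{p''}{p}-\Bigl(\frac{p'}{p}\Bigr)^2=O(\mu/M).
\end{equation}
Both $(\log p)'$ and $(\log w)'=2M^2p'/(p^3w)$ are $O(1/M)$. So $p$, $w$ and $\mu$ vary by bounded factors on intervals of length $\max\mathcal{B}$. Thus \eqref{eq:der} remains true if the left sides are evaluated at $s+u$, with $0\leq u\leq\max\mathcal{B}$, and the bounds at $s$. By Taylor's formula and \eqref{eq:ode},
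\begin{align*}
S'(s)&=p(s+a)-p(s)+\frac{p'(s)}{p(s)}=ap'(s)+\frac{p'(s)}{p(s)}+O(\mu/M)=w+O(\mu/M),\\
S''(s)&=p'(s+a)-p'(s)+(\log p)''(s)=O(\mu/M).
\end{align*}
This proves \eqref{eq:E1}.

Each term of $\varepsilon_1$ or $\varepsilon_2$ is a bounded coefficient times $e^{-J}$, where $J(s)$ is
\[
P(s+b)-P(s+a),\quad b>a,\qquad\text{or}\qquad P(s+b)-P(s)-\log\frac{p(s+b)}{p(s)},\quad b>0.
\]
Let $\gamma>0$ be the least distance between two points of $\mathcal{B}$. As $p$ is increasing and $p(s+b)/p(s)$ is bounded, $e^{-J}=O(e^{-\gamma p})=O(p^{-2})=O(M^{-2})$. By \eqref{eq:der} and $\mu\leq w$, both $J'$ and $J''$ are $O(w)$. Hence the first two derivatives of $e^{-J}$ are $O(w/p^2)=O(\mu/M^2)$. This proves \eqref{eq:E2}.

\medskip
\emph{Step 4: the tail when $\rho>1$.}
Fix $M$ large enough for Step~1, and allow constants to depend on it. For $s\geq0$ we have $p'\geq\chi(2M)>0$, so $p^{-2}$ is integrable on $[0,\infty)$. Integrating the first identity in \eqref{eq:ode} gives $ap+\log p=s+O(1)$ as $s\to\infty$. Thus $p\sim s/a$ and $\log p=\log s+O(1)$, so $p(s)=(s-\log s)/a+O(1)$. A further integration gives
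\[
P(s)=\frac{s^2-2s\log s}{2a}+O(s)=\Psi_\rho(e^s)+O(s).\qedhere
\]
\end{proof}

Combining the two directions gives our main result.

\begin{theorem}\label{thm:main}
Let $\lambda\neq\theta$ be normalized rate vectors, let $\rho=\rho(\lambda,\theta)$, and let $\Lambda$ be any real function defined for large $x$. The following statements are equivalent.
\begin{enumerate}
\item $\Lambda$ is $\rho$-supercritical.
\item For every $H\in\cF$ such that eventually $\bH\leq e^{-\Lambda}$, the variables $X_{k:k}$ and $Y_{m:m}$ are not comparable in the convex transform order.
\item For every $H\in\cF$ with finite moments of all orders and such that eventually $\bH\leq e^{-\Lambda}$, the variables $X_{k:k}$ and $Y_{m:m}$ are not comparable in the DMRL order.
\end{enumerate}
\end{theorem}

\begin{proof}
Under (1), every baseline in (2) or (3) is $\rho$-light, and Theorem~\ref{thm:par} applies.

Suppose that (1) fails. Then there is $C$ such that eventually $\Lambda(x)\leq Cx$ if $\rho=1$, and $\Lambda(x)\leq\Psi_\rho(x)+C\log x$ if $\rho>1$. Take $H$ from Proposition~\ref{prop:constr} and replace it by $H(cx)$. This rescales both systems, so they remain comparable in the convex transform order. For large $c$, the new tail is eventually at most $e^{-\Lambda}$. This is clear if $\rho=1$, and follows from \eqref{eq:scale} if $\rho>1$. The new baseline has finite moments of all orders, so the systems are also comparable in the DMRL order. Hence (2) and (3) both fail.
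\end{proof}

\section{Applications}

We begin with conditions that do not involve the value of $\rho(\lambda,\theta)$. They follow at once from Theorem~\ref{thm:par} and Definition~\ref{def:light}.

\begin{corollary}
Let $\lambda\neq\theta$ be normalized rate vectors and $H\in\cF$. Assume one of the following.
\begin{enumerate}
\item $\limsup_{x\to\infty}(-\log\bH(x))/x=+\infty$.
\item $\limsup_{x\to\infty}(-\log\bH(x))/\log^2x=+\infty$, and the rate 1 occurs equally often in $\lambda$ and $\theta$.
\end{enumerate}
Then $X_{k:k}$ and $Y_{m:m}$ are not comparable in the convex transform order. If all moments of $H$ are finite, they are not comparable in the DMRL order either.
\end{corollary}

The first condition holds for the half-normal and Gompertz distributions, and for Weibull distributions with shape larger than 1. The tail condition in (2) holds for all Gamma, Weibull, generalized exponential and inverse Gaussian distributions. All of these have finite moments of every order.

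When one component dominates the tail, neither independence nor a common baseline is needed.

\begin{proposition}
Let $\rho>1$ and let $H\in\cF$ be $\rho$-light. Consider $X=\max(X_1,\ldots,X_k)$ and $Y=\max(Y_1,\ldots,Y_m)$, with arbitrary dependence among the components. Assume that $X_1$ and $Y_1$ have distribution function $H$, and that the tail of every other component is $O(\bH(\rho x))$. If the distribution functions of $X$ and $Y$ are distinct members of $\cF$, then $X$ and $Y$ are not comparable in the convex transform order. If all moments of $H$ are finite, the same holds for the DMRL order.
\end{proposition}

\begin{proof}
Both $\bF(x)$ and $\bG(x)$ lie between $\bH(x)$ and $\bH(x)+O(\bH(\rho x))$. Apply Remark~\ref{rem:inv} and Theorem~\ref{thm:crit}.
\end{proof}

After rescaling, the assumptions on the marginals hold for Gamma components with arbitrary positive shapes, provided that each system has a unique component of smallest rate and these two components have the same shape.

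For Weibull components the structure of the systems may be arbitrary. Consider a coherent system whose independent components have tails $e^{-(\lambda_ix)^\alpha}$, and call $\sum_{i\in I}\lambda_i^\alpha$ the weight of a set $I$ of components.

\begin{proposition}
Let $X$ and $Y$ be the lifetimes of two coherent systems with independent Weibull components of common shape $\alpha>0$. Assume that $\alpha>1$, or that the two systems have the same number of minimal path sets of least weight. Then either $X$ and $Y$ have the same distribution up to scale, or they are not comparable in the DMRL order.
\end{proposition}

\begin{proof}
Rescale each system so that the least weight of a minimal path set is 1, and let $N_X$ and $N_Y$ count the minimal path sets of that weight. A union of two or more distinct minimal path sets has weight larger than 1. By inclusion--exclusion, there is $\rho>1$ such that
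\[
\bF(x)=N_Xe^{-x^\alpha}+O(e^{-(\rho x)^\alpha}),\qquad\bG(x)=N_Ye^{-x^\alpha}+O(e^{-(\rho x)^\alpha}).
\]
Both distribution functions belong to $\cF$ and have finite moments of all orders. Suppose $F\neq G$. If $\alpha>1$, then $G$ is 1-light and $\bF/\bG\to N_X/N_Y$, so Theorem~\ref{thm:crit} applies with 1 in place of $\rho$. If $N_X=N_Y$, it applies with the above $\rho$.
\end{proof}

Finally, we show that the constant in $\Psi_\rho$ is already sharp within the lognormal family. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. We use the result of Sampford~\cite{Sa53} that the failure rate $\varphi/(1-\Phi)$ is convex on $\mathbb{R}$, with derivative in $(0,1)$. Equivalently, $r=\varphi/\Phi$ is convex and $-1<r'<0$.

\begin{proposition}\label{prop:logn}
Let $H(x)=\Phi(\sigma^{-1}\log x)$ with $\sigma>0$, and fix integers $j,\ell\geq1$. For $\tau\geq1$, let $Z_\tau$ have distribution function $H(x)^jH(\tau x)^\ell$. Let $1\leq\tau_1<\tau_2$.
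\begin{enumerate}
\item If $\tau_2\leq e^{\sigma^2}$, then $Z_{\tau_1}\lec Z_{\tau_2}$.
\item If $\tau_1\geq e^{\sigma^2}$, then $Z_{\tau_1}$ and $Z_{\tau_2}$ are not comparable in the DMRL order.
\end{enumerate}
In particular, in either order, $Z_\tau$ is comparable with $Z_{\tau'}$ for some $\tau'>\tau$ if and only if $\tau<e^{\sigma^2}$.
\end{proposition}

\begin{proof}
(1) Apply Lemma~\ref{lem:flow} to $F_t(x)=H(x)^jH(e^tx)^\ell$, for $\log\tau_1\leq t\leq\log\tau_2$. With $z_0=s/\sigma$ and $z_1=(s+t)/\sigma$, we find
\[
Q_t(s)=\log\bigl(1+e^{g(s)}\bigr),\qquad g(s)=\log\frac{j\,r(z_0)}{\ell\,r(z_1)}.
\]
Since $(\log r)'(z)=-z-r(z)$, for $0<t<\sigma^2$ we have
\[
g'(s)=\frac1\sigma\int_{z_0}^{z_1}\bigl(1+r'(z)\bigr)\,dz\in\Bigl(0,\frac{t}{\sigma^2}\Bigr)\subset(0,1),\qquad
g''(s)=\frac{r'(z_1)-r'(z_0)}{\sigma^2}\geq0.
\]
The function $u\mapsto\log(1+e^u)$ is convex, with derivative in $(0,1)$. Hence $0<Q_t'<1$ and $Q_t''\geq0$, and the lemma applies.

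(2) Here $\rho=\tau_1$ and $-\log\bH(x)=\log^2x/(2\sigma^2)+O(\log\log x)$. Since $\log\rho\geq\sigma^2$,
\[
\frac{-\log\bH(x)-\Psi_\rho(x)}{\log x}\geq\frac{\log\log x}{\log\rho}+o(1)\longrightarrow+\infty.
\]
Thus $H$ is $\rho$-light. It has finite moments of all orders, so Theorem~\ref{thm:par} applies.
\end{proof}

The boundary case $\tau_1=e^{\sigma^2}$ is decided by the second order term of $\Psi_\rho$. For $j=\ell=1$, the proposition shows that the lognormal analogue of the ordering conjectured in~\cite{KX09} holds when both ratios of rates are at most $e^{\sigma^2}$, and fails when they are distinct and at least $e^{\sigma^2}$.

\end{document}
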